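# On the Convergence Rate of the Largest-Pivot Jacobi Algorithm for the Takagi Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine the worst-case speed of the Jacobi algorithm with which De Lathauwer and De Moor compute the Takagi factorization of a complex symmetric $(I\times I)$-matrix. When the largest off-diagonal entry is the pivot, each rotation multiplies the squared off-diagonal norm by at most $1-2/(I(I-1))$. We show that this estimate is asymptotically sharp, including the constant 2. For every $\delta>0$ and all large $I$, there is a matrix on which, in exact arithmetic, the algorithm never terminates and no rotation does better than $1-(2+\delta)/(I(I-1))$. For real symmetric matrices, by contrast, convergence is always ultimately quadratic. With a larger constant, the same behaviour occurs for symmetric unitary matrices, which correspond to identically distributed non-circular sources. Both results carry over to the largest-pivot Kogbetliantz algorithm for the complex singular value decomposition.

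## 1 INTRODUCTION

Consider a noise-free, invertible mixture $Y=MX$ of $I$ independent zero-mean complex sources. After prewhitening, the matrix $\mathrm E\{YY^T\}$ takes the form

$$A=U\Lambda U^T, \tag{1}$$

in which $U$ is unitary and the diagonal matrix $\Lambda$ contains the circularity coefficients $|\mathrm E\,x_p^2|/\mathrm E|x_p|^2$. This is a Takagi factorization, and the Takagi values in $\Lambda$ are the singular values of $A$. If the sources are identically distributed, then $A$ is a multiple of a symmetric unitary matrix.

In [1] a Jacobi algorithm was proposed for (1); see also [2, 3]. Starting from $A_0=A$, one selects an off-diagonal entry $a_{pq}$ of $A_k$ of largest modulus. One then forms $A_{k+1}=J^TA_kJ$, in which the unitary matrix $J$ acts in the plane $(p,q)$ and annihilates that entry. We call any such sequence a *run*, whatever the choice of $J$ and however ties are broken. With $\operatorname{off}(A)=\sum_{p\ne q}|a_{pq}|^2$, the estimate of [1, Section 3] reads

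$$\operatorname{off}(A_{k+1})=\operatorname{off}(A_k)-2|a_{pq}|^2\le\Big(1-\frac{2}{I(I-1)}\Big)\operatorname{off}(A_k). \tag{2}$$

For real symmetric matrices this estimate is very pessimistic in the long run. Convergence is then ultimately quadratic, even for multiple eigenvalues [4, 5]. We show that the complex symmetric case is different.

**Theorem 1** *For every $\delta\in(0,1)$ and all sufficiently large $I$, there is a complex symmetric $(I\times I)$-matrix, with Takagi values in $[1-\delta,1]$, on which every run satisfies*

$$\operatorname{off}(A_{k+1})\ge\Big(1-\frac{2+\delta}{I(I-1)}\Big)\operatorname{off}(A_k)>0\qquad\text{for all }k\ge0. \tag{3}$$

**Theorem 2** *There is an absolute constant $C$ such that, for all sufficiently large $I$, every run on some symmetric unitary $(I\times I)$-matrix satisfies (3) with $C$ in place of $2+\delta$.*

By (2) and (3), the worst-case number of rotations needed to reach $\operatorname{off}(A_k)\le\epsilon\operatorname{off}(A_0)$ is

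$$(1+o(1))\,\tfrac12I^2\ln(1/\epsilon)\qquad(I\to\infty),$$

uniformly in $0<\epsilon\le1/2$. For each $I$, one matrix serves all $\epsilon$. A uniformly random pivot already achieves the factor in (2) in expectation, cf. [6]. In the worst case, the search for the largest entry therefore gains nothing asymptotically.

The closest earlier work concerns Kogbetliantz's algorithm for the Singular Value Decomposition (SVD). Its cyclic version converges quadratically when the singular values are separated [7]. Multiple singular values are a known obstacle, which is overcome in [8, 9] by working with triangular matrices. Quadratic convergence of block versions with largest-weight pivoting is studied in [10]. In [11] it is shown that a single sweep of a cyclic Jacobi method can make arbitrarily little progress. We are not aware of an earlier example in which largest-pivot iterations stay at the rate (2) indefinitely, even up to a constant.

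In Section 2 we reduce the problem to finding a self-similar orbit of a simpler iteration. Section 3 provides the building blocks. Theorems 1 and 2 are proved in Sections 4 and 5. We write $\cdot^*$ for the entrywise conjugate, $\cdot^H$ for the conjugate transpose, $\mathrm{Id}$ for an identity matrix, and $\|\cdot\|$ for the Euclidean or spectral norm.

## 2 SECOND-ORDER ANALYSIS OF A JACOBI STEP

Let us fix $\Sigma=\operatorname{diag}\{\sigma_1,\dots,\sigma_I\}$ with positive entries. Let $\mathcal Z$ be the real vector space of symmetric matrices $Z=(x_{pq}+iy_{pq})$ with zero diagonal and with $x_{pq}=0$ whenever $\sigma_p=\sigma_q$. For $\sigma_p=\sigma_q=\sigma$, including $p=q$, define

$$g_{pq}(Z)=\sum_{l:\,\sigma_l\ne\sigma}\frac{x_{pl}x_{ql}}{\sigma_l-\sigma}-\sum_l\frac{y_{pl}y_{ql}}{\sigma_l+\sigma},\qquad G=\begin{pmatrix}g_{pp}&g_{pq}\\ g_{pq}&g_{qq}\end{pmatrix}. \tag{4}$$

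A *reduced step* at $(p,q)$ first deletes the pivot, i.e., sets $z_{pq}=z_{qp}=0$.

- If $\sigma_p\ne\sigma_q$, nothing else happens.
- If $\sigma_p=\sigma_q$, we require $G$ to have distinct eigenvalues. We then replace $Z$ by $RZR^T$, in which $R$ is a real orthogonal transformation of the plane $(p,q)$ that makes $RGR^T$ diagonal.

The deletion changes $G$ by a multiple of $\mathrm{Id}$, so $G$ may be evaluated before or after it. Operators that delete and rotate go back to [12]. Here the angle is dictated by (4).

A *round* is a nonempty set of reduced steps at disjoint pairs, with all rotations computed at the start of the round. We require that, after any proper subset of its steps, each remaining pivot is strictly larger in modulus than every entry that is not a remaining pivot. Symmetric positions are identified.

A *cycle* is a finite sequence of rounds, and of relabellings of the indices that preserve $\Sigma$, which takes some $Z\ne0$ to $\mu Z$ with $0<\mu<1$. Its *load* is the largest value of $2|z'_{pq}|^2/\operatorname{off}(Z')$, in which $Z'$ is the current matrix and $(p,q)$ the pivot. The maximum is over all steps and all orders within the rounds.

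**Lemma 1** *Assume that there is a cycle with load less than $L<1$. Then there is a matrix with Takagi values $\sigma_1,\dots,\sigma_I$ on which every run satisfies $\operatorname{off}(A_{k+1})\ge(1-L)\operatorname{off}(A_k)>0$ for all $k$. All $(2\times2)$ pivot blocks in these runs are nonsingular and have distinct singular values.*

*Proof.* (a) *Coordinates.* The matrices $U\Sigma U^T$ form a compact smooth manifold. Its tangent space at $\Sigma$ consists of the matrices $Z=K\Sigma+\Sigma K^T$ with $K$ skew-Hermitian, i.e.,

$$z_{pq}=(\sigma_q-\sigma_p)\operatorname{Re}k_{pq}+i(\sigma_p+\sigma_q)\operatorname{Im}k_{pq}.$$

The normal space consists of the real symmetric matrices supported on the positions with $\sigma_p=\sigma_q$. Near $\Sigma$, the manifold is a graph over its tangent space. Its points with real diagonal are therefore the matrices

$$\mathcal A(Z)=\Sigma+Z+S(Z),\qquad Z\in\mathcal Z\text{ small},$$

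in which $S$ is a smooth map into the normal space. We have

$$e^K\Sigma e^{K^T}=\Sigma+Z+\tfrac12(KZ+ZK^T)+O(\|K\|^3).$$

Take $k_{pl}=x_{pl}/(\sigma_l-\sigma_p)+iy_{pl}/(\sigma_l+\sigma_p)$, omitting the first term when $\sigma_l=\sigma_p$. The normal component then gives

$$S(Z)_{pq}=g_{pq}(Z)+O(\|Z\|^3)\qquad(\sigma_p=\sigma_q).$$

(b) *One step.* Let $B$ be a symmetric $(2\times2)$-matrix with distinct singular values, let $J$ be unitary, and put $E=J^TBJ$. If $\Delta=J^HB^HBJ$ is diagonal, then $E^*E=\Delta=EE^*$. Hence $E$ commutes with $\Delta$ and is diagonal. Conversely, if $E$ is diagonal, so is $\Delta$. The Jacobi transformation is thus an eigenvector matrix of $B^HB$, and is unique up to the order and phases of its columns.

Let $B$ now be the pivot block of $\mathcal A(\varepsilon Z)$. If $\sigma_p\ne\sigma_q$, then $J$ can be chosen smooth in $(\varepsilon,Z)$, with $J=\mathrm{Id}$ at $\varepsilon=0$. If $\sigma_p=\sigma_q=\sigma$, then (a) gives

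$$B=\sigma\,\mathrm{Id}+i\varepsilon y_{pq}\begin{pmatrix}0&1\\1&0\end{pmatrix}+\varepsilon^2G+O(\varepsilon^3),$$

$$B^HB=(\sigma^2+\varepsilon^2y_{pq}^2)\,\mathrm{Id}+2\sigma\varepsilon^2\,[\,G+O(\varepsilon)\,].$$

The bracket is Hermitian, smooth in $(\varepsilon,Z)$, and has simple eigenvalues. So $J$ can again be chosen locally smooth. In both cases we fix the column phases so that the new diagonal is positive. In the second case $J$ is then real at $\varepsilon=0$, and we may take it to be $R^T$ there.

By (a), the new matrix equals $\mathcal A(\varepsilon Z')$ for some $Z'\in\mathcal Z$. It depends smoothly on $(\varepsilon,Z)$ and equals $\Sigma$ at $\varepsilon=0$, so $Z'$ is smooth as well. Its first-order off-diagonal entries show that $Z'(0,Z)$ is the result of the reduced step.

Steps at disjoint pairs commute and leave each other's pivot blocks unchanged. The same conclusion therefore holds for any part of a round. The strict inequalities that define a round persist under small perturbations. Hence every run that starts close enough to the cycle follows its rounds, up to a permutation and a diagonal unitary congruence.

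Let $Z$ be the starting point of the cycle. We have shown that one passage takes $\mathcal A(\varepsilon(Z+\xi))$ to $\mathcal A(\varepsilon\Psi(\varepsilon,\xi))$, in which $\Psi$ is smooth near $(0,0)$ and $\Psi(0,0)=\mu Z$.

(c) *Infinitely many passages.* We use the Lyapunov–Perron argument from stable manifold theory. It suffices to find, for small $\varepsilon>0$, a uniformly small sequence with

$$\xi_{j+1}=\mu^{-1}\Psi(\mu^j\varepsilon,\xi_j)-Z=\Phi\xi_j+r(\mu^j\varepsilon,\xi_j). \tag{5}$$

Here $\Phi$ is linear, and $r$ and $\partial r/\partial\xi$ vanish at $(0,0)$. Choose $\rho\in(\mu,1)$ that is not the modulus of an eigenvalue of $\Phi$. Let $P$ be the spectral projector for the eigenvalues of modulus below $\rho$. Consider the map that sends $(\xi_j)$ to the sequence

$$\sum_{0\le t<j}\Phi^{j-1-t}P\,r(\mu^t\varepsilon,\xi_t)-\sum_{t\ge j}\Phi^{j-1-t}(\mathrm{Id}-P)\,r(\mu^t\varepsilon,\xi_t),$$

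with negative powers taken on the range of $\mathrm{Id}-P$. In the norm $\sup_j\rho^{-j}\|\xi_j\|$, both sums depend boundedly on the sequence of $r$-values. For small $\varepsilon$, the map therefore has Lipschitz constant at most $1/2$ on a fixed small ball, and it sends $0$ to a sequence of norm $O(\varepsilon)$. It has a fixed point of norm $O(\varepsilon)$, which solves (5).

Starting from $\mathcal A(\varepsilon(Z+\xi_0))$, the matrix after $j$ passages is $\mathcal A(\mu^j\varepsilon(Z+\xi_j))$. Every ratio $2|a_{pq}|^2/\operatorname{off}(A_k)$ is within $O(\varepsilon)$ of its value in the cycle, uniformly in $k$. ∎

Note that the cycle need not be attracting.

## 3 A SELF-SIMILAR MATRIX

To approach (2), almost all entries must remain almost as large as the pivot. We arrange that one row draws slowly on all the others, through small rotations, and supplies all the pivots.

Let $m\ge2$, $c=\cos\theta$ and $s=\sin\theta$. On $\mathbb R^{m+1}$ define the orthogonal matrix $Q$ by

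$$Q(u_0,u_1,\dots,u_m)^T=(cu_0+su_1,\;u_2,\dots,u_m,\;cu_1-su_0)^T. \tag{6}$$

It is a rotation $R_\theta$ in the plane $(0,1)$, followed by a cyclic relabelling of $1,\dots,m$. An eigenvector with eigenvalue $z$ has $u_j=z^{j-1}u_1$ for $j\ge1$, with $(z-c)u_0=su_1$ and $(z^m-c)u_1=-su_0$. The eigenvalues are therefore the roots of

$$z^{m+1}+1=c\,(z^m+z). \tag{7}$$

For $0<\lambda<1$ we put

$$w_t=Q^{-t}e_0,\qquad f(t)=e_0^Tw_t,\qquad V=\sum_{t\ge0}\lambda^{2t}w_tw_t^T. \tag{8}$$

For a symmetric matrix $H$, let $\tilde H$ denote $H$ with the entries $h_{01},h_{10}$ deleted. We look for solutions of

$$Q\tilde HQ^T=\lambda H. \tag{9}$$

In this section and the next, $1<\kappa_1<\kappa_2\le3/2$ are fixed, $m$ is a sufficiently large odd integer, and

$$\theta=\kappa/m,\qquad\lambda=1-\ell\theta^2,\qquad(\kappa,\ell)\in\Omega=[\kappa_1,\kappa_2]\times[\tfrac12,2].$$

Asymptotic estimates in $m$ are uniform on $\Omega$.

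**Lemma 2** *There is a continuous function $F$ on $\Omega$, negative for $\ell=1/2$ and positive for $\ell=2$, with the following property. At every zero of $F$ we have $\ell=1+O(1/m)$, and (9) has a real symmetric solution with zero diagonal such that $h_{01}=1$, all entries of $\tilde H$ have modulus below 1, and*

$$h_{0j}=1-j/m+O(1/m),\qquad h_{jl}=1/\kappa+O(1/m)\qquad(1\le j\ne l\le m). \tag{10}$$

*Proof.* Put $h_{0,d+1}=x_d$ for $0\le d<m$, and $h_{jl}=\lambda^{j-1}y_{l-j}$ for $1\le j<l\le m$. Then (9) amounts to $x_{m-1}=0$ together with

$$\lambda x_{d-1}=cx_d+sy_d,\qquad\lambda^dy_{m-d}=cy_d-sx_d\qquad(1\le d<m). \tag{11}$$

Write $m=2r+1$ and $\hat x_d=\lambda^{d+1}x_{m-1-d}$. For $1\le d\le r$, invert the rotation in the two equations with index $m-d$. The four equations with indices $d$ and $m-d$ then become

$$y_d=\frac{s\,(x_d+\hat x_d)}{c\,(1-\lambda^m)},\qquad x_{d-1}=\frac{cx_d+sy_d}{\lambda},\qquad\hat x_{d-1}=c\hat x_d-s\lambda^my_d,$$

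and $y_{m-d}=\lambda^{-d}(cy_d-sx_d)$. We run this recursion from $x_r=1$, $\hat x_r=\lambda^{r+1}$, and define $F=\hat x_0=\lambda x_{m-1}$.

We have $1-\lambda^m=\ell m\theta^2(1+O(1/m))$. One step of the recursion thus adds $(x_d+\hat x_d)/(\ell m)$ to $x_d$ and subtracts it from $\hat x_d$, with errors $O(m^{-2})(|x_d|+|\hat x_d|)$. The iterates stay bounded over the $r$ steps. Hence $x_d+\hat x_d=2+O(1/m)$, and

$$x_d=1+\frac{2(r-d)}{\ell m}+O(1/m),\qquad\hat x_d=1-\frac{2(r-d)}{\ell m}+O(1/m).$$

So $F=1-1/\ell+O(1/m)$, which gives its signs and the location of its zeros.

At a zero, $x_d=2(1-d/m)+O(1/m)$ and $y_d=2/\kappa+O(1/m)$ over the whole range of $d$. By (11), $x_{d-1}-x_d=2/m+O(m^{-2})>0$, so $x_0>x_1>\dots>x_{m-1}=0$. Since $\kappa\ge\kappa_1>1$, dividing $H$ by $x_0$ completes the proof. ∎

The matrix $H$ alone does not produce the angle $\theta$ through (4). We will correct the angle with auxiliary columns, whose contribution is governed by $V$.

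**Lemma 3** *At every zero of $F$ we have $V_{00}>V_{mm}$ and $V_{0m}>0$.*

*Proof.* For $z=e^{i\omega}$ with $0<\omega<\pi/m$, Eq. (7) reads

$$\tan(m\omega/2)\tan(\omega/2)=\tan^2(\theta/2).$$

It has a root $\omega\sim\theta/\sqrt m$. The corresponding eigenvector is $(s/(z-c),1,z,\dots,z^{m-1})^T$, and $s^2/|z-c|^2\sim m$. Thus $e_0$ has squared projection $1/2+o(1)$ on this eigenvector, and on its conjugate. Consequently $f(t)=\cos\omega t+o(1)$, uniformly in $t$.

Let $\tau=\operatorname{tr}V=1/(1-\lambda^2)$. Since $\sum_t\lambda^{2t}\cos2\omega t=O(1/\omega)=o(\tau)$, we obtain $V_{00}\sim\tau/2$.

By (8), $Q(V-e_0e_0^T)Q^T=\lambda^2V$. This gives $V_{j+1,j+1}=\lambda^2V_{jj}$ for $1\le j<m$. As $\lambda^{2m}\to1$, we find $V_{mm}\sim\tau/(2m)$, which proves the first claim. Since $Qe_1=se_0+ce_m$, the same identity gives $V_{11}=\lambda^2(s^2V_{00}+2scV_{0m}+c^2V_{mm})$. Using $\ell\to1$, we conclude that

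$$2sc\,V_{0m}=(\lambda^{-2m}-c^2)V_{mm}-s^2V_{00}=\big(1-\tfrac12+o(1)\big)\theta^2\tau>0.\qquad∎$$

The auxiliary columns must decay at exactly the same rate as $H$. The next lemma achieves this by means of a long delay $D$.

**Lemma 4** *For fixed $m$ there are arbitrarily large integers $D$ such that, at some zero of $F$, the vector $u=\sum_{j\ge0}\lambda^{jD}w_{jD}$ has $u_0=1$.*

*Proof.* Let $Q_1,Q_2$ and $f_1,f_2$ correspond to $\kappa_1,\kappa_2$. By (7), a common eigenvalue of $Q_1$ and $Q_2$ would satisfy $z^{m-1}=z^{m+1}=-1$, which is impossible for odd $m$. Both spectra are closed under conjugation. So $f_1(t)f_2(t)$ is a real trigonometric sum without constant term, and its Cesàro mean over $t\in\mathbb N$ is zero.

This sum equals 1 at $t=0$, so its mean square is positive. Its lower limit must then be negative: otherwise the mean of its modulus, and hence of its square, would vanish. Since $|f_1|,|f_2|\le1$, there are arbitrarily large $D$ for which $f_1(D)$ and $f_2(D)$ have opposite signs and are bounded away from zero.

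For such $D$, the function $\lambda^{-D}(u_0-1)=f(D)+O(\lambda^D)$ has opposite signs on the sides $\kappa=\kappa_1$ and $\kappa=\kappa_2$ of $\Omega$. The function $F$ has opposite signs on the other two sides. By the Poincaré–Miranda theorem [13], two continuous functions on a rectangle with these sign conditions have a common zero. ∎

With $u^{(t)}=\lambda^tQ^{-t}u$ we have

$$u^{(0)}-e_0=u^{(D)},\qquad Qu^{(t)}=\lambda u^{(t-1)},\qquad\|u^{(t)}\|\le\frac{\lambda^t}{1-\lambda^D}. \tag{12}$$

In particular, deleting entry 0 of $u^{(0)}$ gives $u^{(D)}$. As $D\to\infty$, the matrix $\hat V=\sum_{t=0}^{D-1}u^{(t)}u^{(t)T}$ tends to $V$ uniformly on $\Omega$. The zero set of $F$ is compact. We can therefore fix $D$, and a zero as in Lemma 4, such that

$$\hat V_{00}>\hat V_{mm},\qquad\hat V_{0m}>0,\qquad\lambda/(1-\lambda^D)<1. \tag{13}$$

## 4 SHARPNESS OF THE CONVERGENCE FACTOR

We now prove Theorem 1. Many copies of $H$ will share the same $D$ auxiliary indices, so that these form a negligible part of the matrix.

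*The matrix.* Let $\nu<1$ be an upper bound for $\lambda/(1-\lambda^D)$ and for the moduli of the entries of $\tilde H$. Choose $\eta\in(0,1)$ with $(1+\eta)\nu<1$. We take $n$ groups of $m+1$ indices, and $D$ auxiliary indices $t=0,\dots,D-1$. The auxiliary indices have Takagi value 1. Group $a$ has Takagi value $\sigma_a\in(1-\gamma,1)$, with different values for different groups. The number $\gamma<1/2$ will be specified below.

Choose numbers $\alpha_{ab}=\alpha_{ba}$ ($a<b$) and $\beta_a$ in $(1,1+\eta)$, all different. Define $Z\in\mathcal Z$ as follows:

- the diagonal block of each group is $iH$;
- the block between groups $a\ne b$ is $i\alpha_{ab}H$;
- the column between group $a$ and auxiliary index $t$ is $\beta_ae^{i\phi_a}u^{(t)}$;
- the entries between auxiliary indices are zero.

The weights that occur in (4) for group $a$ are

$$\chi_a=\frac1{2\sigma_a}+\sum_{b\ne a}\frac{\alpha_{ab}^2}{\sigma_a+\sigma_b},\qquad\psi_a=\beta_a^2\Big(\frac{\cos^2\phi_a}{1-\sigma_a}-\frac{\sin^2\phi_a}{1+\sigma_a}\Big).$$

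From (10) we have

$$(H^2)_{00}=\frac m3+O(1),\qquad(H^2)_{mm}=\frac m{\kappa^2}+O(1),\qquad(H^2)_{0m}=\frac m{2\kappa}+O(1). \tag{14}$$

Now $0<\chi_a\le4n$, whereas $\psi_a$ takes all values in $[0,1/\gamma]$ as $\phi_a$ varies. For sufficiently small $\gamma<\delta$ we can thus choose the phases so that

$$\psi_a\hat V_{0m}=\chi_a(H^2)_{0m},\qquad\psi_a>0. \tag{15}$$

*The cycle.* The entries of modulus above 1 are the entries $(0,1)$ and $(1,0)$ of the blocks between groups, and entry 0 of the columns with $t=0$. They join indices with different Takagi values, so they are simply deleted. This happens in order of decreasing modulus. The two entries of modulus $\alpha_{ab}$ occupy disjoint pairs and form one round. Afterwards, $H$ has become $\tilde H$ in all blocks between groups, and $u^{(0)}$ has become $u^{(D)}$.

The last round consists of the pairs $(0,1)$ inside the $n$ groups, whose pivots have modulus 1. Up to a multiple of $\mathrm{Id}$, the matrix $G$ for group $a$ is the principal submatrix on $\{0,1\}$ of

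$$-\chi_a\tilde H^2+\psi_a\sum_{t=1}^Du^{(t)}u^{(t)T}.$$

By (9) and (12), conjugation by $Q$ turns this into $\lambda^2(-\chi_aH^2+\psi_a\hat V)$. The principal submatrix of the latter on $\{0,m\}$ is $R_\theta GR_\theta^T$. It is diagonal by (15). Its first diagonal entry exceeds the second, by (13), (14) and $\kappa^2<3$. Hence $R_\theta$ is a valid rotation in every group.

The leading $(2\times2)$-block of $\tilde H$ is zero. So every entry of $R_\theta\tilde H$, $\tilde HR_\theta^T$ or $R_\theta\tilde HR_\theta^T$ is an entry of $\tilde H$ or of $\lambda H$. The auxiliary columns keep their norms. During the last round, all entries other than the remaining pivots therefore have modulus at most $(1+\eta)\nu<1$, as required.

Finally, we relabel each group as in (6), and replace $t$ by $t-1$ modulo $D$. By (9) and (12), the result is $\lambda Z$. We have found a cycle.

*The load.* Every pivot has modulus at most $1+\eta$. In each of the $n^2$ blocks, the entries $(j,l)$ with $2\le j\ne l\le m$ are untouched by the rounds. By (10), the load is at most

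$$\frac{2(1+\eta)^2\kappa_2^2\,(1+O(1/m))}{n^2(m-1)(m-2)}. \tag{16}$$

Given $\delta$, we choose, in this order, $\kappa_1<\kappa_2$ close to 1, $m$ large, $D$ as in (13), and $\eta$ small. For large $I$ we take $n=\lfloor(I-D)/(m+1)\rfloor$, and then $\gamma$. The quantity (16) is then less than $(2+\delta)/(I(I-1))$.

We apply Lemma 1 and pad the resulting matrix with an identity block to reach order $I$. The added off-diagonal entries stay zero and are never selected. This proves Theorem 1. ∎

## 5 IDENTICALLY DISTRIBUTED SOURCES

Let us now take $\Sigma=\mathrm{Id}$. Then $Z=i\Gamma$ with $\Gamma$ real symmetric, and $-2G$ is the Gram matrix of the two pivot rows of $\Gamma$. Every step now involves a rotation. However, we may take $R=\mathrm{Id}$ when the two rows are orthogonal and have different norms. The construction makes this the case for all pivots outside the groups.

*Building blocks.* We use (6) and (8) with $m=2$ and $\lambda=c\in[1/4,1/3]$, so that $s>0.94$. Put

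$$H=\begin{pmatrix}0&s&0\\ s&0&c\\0&c&0\end{pmatrix},\qquad v=Qe_0=\begin{pmatrix}c\\0\\-s\end{pmatrix}.$$

Then (9) holds and $Hv=0$. Deleting the last entry of $v$ and applying $Q$ gives $cv$.

We have $w_1=(c,s,0)^T$, $w_2=(c^2,sc,s)^T$ and $w_3=(c^3-s^2,\,sc+sc^2,\,sc)^T$. A product of two different entries of a unit vector has modulus at most $1/2$. Bounding the tails in (8) in this way, we get

$$V_{01}\ge c^3s-\frac{c^4}{2s^2}>0,\qquad0<c^6\Big(s-c-\frac{c^2}{2s^2}\Big)\le V_{02}\le\frac{c^4}{2s^2}<sc. \tag{17}$$

We also need a two-sided version of Lemma 4. For even $D$, let

$$W_0=\sum_{j\ge0}(-c^D)^jw_{jD}w_{jD}^T,\qquad W_t=c^tQ^{-t}W_0Q^t.$$

We claim that, for every large even $D$, some $c\in[1/4,1/3]$ gives $(W_0)_{00}=1$. From (7) and $f(1)=c$ we find

$$f(t)=p(-1)^t+(1-p)\cos\omega t,\qquad\cos\omega=\frac{1+c}2,\qquad p=\frac{1-c}{3+c}\in\Big[\frac15,\frac3{13}\Big].$$

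For large $D$, the angle $\omega D$ covers a full period as $c$ varies. So $f(D)$ takes both values 1 and 0. Where it is 0, we have $f(2D)=(3p-1)/(1-p)\le-2/5$. The continuous function

$$(W_0)_{00}-1=-c^Df(D)^2+c^{2D}f(2D)^2+O(c^{3D})$$

therefore takes both signs, which proves the claim.

For this value of $c$, deleting entry $(0,0)$ of $W_0$ gives $-W_D$. Moreover,

$$QW_tQ^T=cW_{t-1},\qquad\|W_t\|\le c^t/(1-c^D).$$

As $D\to\infty$, the following limits hold uniformly in $c$:

$$W_1\to c\,w_1w_1^T,\qquad\bar V:=\sum_{t=0}^{D-1}W_t^2\to V,\qquad\sum_{t=1}^DW_t^2\to V-e_0e_0^T.$$

Let $K=1000$. By (17), we can fix an even $D>48K$, and the corresponding $c$, such that:

- $\gamma:=\bar V_{02}/(sc)$ lies in $(0,1)$, and $\operatorname{tr}\bar V\le1.2$;
- the entry $(0,1)$ of $\sum_{t=1}^DW_t^2$ is positive;
- row 0 of $W_1$ has squared norm at least $1/300$, and $\|W_t\|\le1/2$ for $t\ge1$.

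*The matrix.* Let $n$ be large. All groups have three indices. There are left groups, labelled $(t,a)\in\mathbb Z_D\times\{1,\dots,n\}$, and right groups, labelled $(t',b)\in\mathbb Z_D\times\{1,\dots,Kn\}$. The diagonal blocks of $\Gamma$ are $H$ on the left and $-H$ on the right. The block between $(t,a)$ and $(t',b)$ is

$$\beta_{ab}\,W_{(t+t')\bmod D},$$

with distinct $\beta_{ab}\in(1,1.1)$.

For a group $x$, let $B_x$ be the sum of the $\beta_{ab}^2$ over its blocks with a given subscript. This sum does not depend on the subscript. We have $n_x<B_x<1.21\,n_x$, in which $n_x=Kn$ on the left and $n_x=n$ on the right.

Each side also has $\lfloor\gamma n_x/2\rfloor$ auxiliary indices. Such an index $z$ is joined to every group $x$ of its own side by a column $\alpha_{xz}v$, with

$$1<\alpha_{xz}<2,\qquad\sum_z\alpha_{xz}^2=1+\gamma B_x. \tag{18}$$

This is possible because the required mean square lies in $(2,3)$ for large $n$. By a small perturbation that preserves (18), we make all numbers $s\alpha_{xz}$ and $\beta_{ab}$ distinct. All other entries of $\Gamma$ are zero.

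*The deletions.* There are two kinds of entries of modulus above $s$: the entries $(0,0)$ of the blocks with subscript 0, and the last entries of the auxiliary columns. We treat them in order of decreasing modulus. The $D$ entries of modulus $\beta_{ab}$ occupy disjoint pairs and form one round.

The two pivot rows are always orthogonal. For a pivot between a left and a right group, only columns in these two groups contribute. The inner product is a multiple of $(HW_0-W_0H)_{00}$, which vanishes because both matrices are symmetric. For a pivot in an auxiliary column, only the group concerned contributes, and the inner product is a multiple of $(Hv)_2=0$.

The two rows also have different norms. Throughout the deletions, and for large $n$, the squared row norms satisfy the following bounds:

- any row of group $x$: at most $\operatorname{tr}H^2+B_x\operatorname{tr}\bar V+1+\gamma B_x\le3n_x$;
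- row 0 of a left group: at least $Kn/300>3n$, from the blocks with subscript 1;
- any auxiliary row: at least $Dnc^2\ge Dn/16>3Kn$.

All these steps are therefore plain deletions.

*The rotations.* The last round consists of the pairs $(0,1)$ inside the groups, whose pivots have modulus $s$. Up to a multiple of $\mathrm{Id}$, the matrix $-2G$ for group $x$ is the principal submatrix on $\{0,1\}$ of

$$\tilde H^2+B_x\sum_{t=1}^DW_t^2+(1+\gamma B_x)\,c^2e_0e_0^T.$$

Row 0 of $\tilde H$ is zero, so the off-diagonal entry of this submatrix is positive. Hence $G$ has distinct eigenvalues. Conjugation by $Q$ gives $c^2(H^2+B_x\bar V+(1+\gamma B_x)vv^T)$, whose entry $(0,2)$ is

$$c^2\big(sc+\gamma B_x\,sc-(1+\gamma B_x)\,sc\big)=0.$$

So $R_\theta$ is a valid rotation in every group. During this round all entries other than the remaining pivots have modulus at most $2/3<s$. Indeed, this bounds the norms of $\tilde H$, of the blocks between groups, and of the columns $\alpha_{xz}ce_0$.

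*The cycle and its load.* After relabelling as in (6), we obtain $c$ times a matrix of the initial form. The subscripts have decreased by one modulo $D$, and the blocks that passed from 0 to $D-1$ have changed sign. Neither change affects the preceding arguments. After $2D$ such stages we reach $c^{2D}\Gamma$, so we have a cycle.

Let us remove the common power of $c$ in each stage. All pivots then have modulus below 2. The $DKn^2$ blocks with subscript 1 keep their Frobenius norms during the stage, and contribute at least $DKn^2/300>n^2$ to $\operatorname{off}(\Gamma)$. The load is thus below $8/n^2$.

The order of $\Gamma$ is at most $C_0n$, with the absolute constant $C_0=(3D+1)(K+1)$. We take $n=\lfloor I/C_0\rfloor$, apply Lemma 1, and pad with an identity block. This proves Theorem 2. ∎

Both theorems transfer to the SVD. The largest-pivot Kogbetliantz algorithm selects a pair that maximizes $|a_{pq}|^2+|a_{qp}|^2$, and diagonalizes the pivot block by two independent unitary factors.

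**Corollary 1** *Theorems 1 and 2 also hold, with the same complex matrices, for the largest-pivot Kogbetliantz algorithm.*

*Proof.* By Lemma 1, every pivot block has distinct positive singular values. Its SVD is therefore unique up to phases and a common ordering of the left and right singular vectors. By induction, the iterates agree with those of a Takagi run up to a simultaneous permutation of rows and columns, and diagonal unitary factors on either side. These operations affect neither the pivot rule nor $\operatorname{off}$. ∎

## 6 CONCLUSION

When Takagi values coincide, the Jacobi angles are determined by second-order terms and need not tend to zero. We have used this to show that the linear estimate of [1] for the largest-pivot algorithm is asymptotically optimal as $I\to\infty$, even for arbitrarily well-conditioned matrices and after arbitrarily many steps. For identically distributed sources it is optimal up to the constant.

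Our matrices are specially constructed, and we make no claim about typical inputs or about cyclic pivoting. The constant in Theorem 2 is large and has not been optimized. Whether it can be lowered to $2+\delta$ remains open.
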